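# Reaching Cheaply Under a Fixed Perturbation: Inapproximability in 8-Clock Robust Weighted Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal reachability in weighted timed automata is solvable in polynomial space when delays are exact. Under the conservative robust semantics, the same holds in the limit where perturbations vanish. We study the value for a *fixed* perturbation bound $p$. For every rational $p>0$, we prove that no algorithm approximates this value up to a constant factor and a constant additive error, already for automata with eight clocks and weights in $\{0,1\}$. For weighted timed *games* with eight clocks and such weights, we obtain a gap that holds for all $p\in[0,1]$ at once, hence also for the exact and the limit robust values. On the positive side, consider games with bounded clocks, non-negative weights, and weight $0$ in the opponent's locations. Given $p<q$ and $\varepsilon>0$, one can compute in exponential time a strategy that tolerates $p$ and costs at most $1+\varepsilon$ times the optimum for $q$.

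## 1 Introduction

**Weighted Timed Automata and Games.** Weighted timed automata (WTAs) add costs to the locations and transitions of timed automata [2, 3, 4]. Deciding how cheaply a target can be reached in a WTA is PSPACE-complete [6]. In weighted timed games (WTGs), the minimising player Min shares the locations with an opponent Max [1, 8]. The value problem then becomes undecidable [9], even with two clocks [16].

Attention has therefore moved to approximation. Values can be approximated in almost-divergent games [9, 12] and in time-bounded games [20]. They cannot be approximated when weights of both signs are allowed [15]. Vialard and Ouaknine [20] name the case of non-negative weights as the main remaining open problem.

**Robustness.** A real controller cannot realise delays exactly. In the conservative robust semantics, Max may lengthen each delay of Min by at most $p$, and the guard must hold whatever he does. Most work concerns the limit of the value as $p$ tends to $0$. Bouyer, Markey and Sankur [10] showed that the limit problem is in PSPACE for WTAs and undecidable for WTGs. It is decidable for acyclic and divergent WTGs [19]. Bertrand, Gautrin and Parreaux [5] treat 1-clock WTGs with a bounded clock and no value $-\infty$. They characterise the deadlocks that perturbations create, and encode them in an exact game.

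An implementation, however, comes with a given precision $p$. Without weights, a fixed $p$ is harmless, since it can be encoded in an ordinary timed game [13]. With weights, negative results are known for the *excess* semantics, which checks guards before the perturbation. There, exact threshold problems are undecidable for WTAs, both in the limit and for a fixed perturbation ([10]; see also [14, Theorems 6 and 7]). These results leave approximation open. One could hope that it is always possible, since a controller with precision $p$ seems unable to exploit durations much smaller than $p$.

**Contribution.** We show that this hope fails even when Max owns no location. For every rational $p>0$, the conservative $p$-robust value of WTAs with eight clocks and weights in $\{0,1\}$ cannot be approximated (Theorem 4). Optimal reachability is thus in PSPACE at $p=0$ and as $p\to0$, but inapproximable at each positive rational $p$.

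The automata we build depend on $p$, so we next ask whether some slack in $p$ helps. For games it does not: a single game has the same gap for all $p\in[0,1]$ (Theorem 5). The special case $p=0$ is the question of [20]. In contrast, slack restores approximability for bounded clocks and non-negative weights when the locations of Max have weight $0$ (Theorem 6). This class includes WTAs.

Our starting point is the robust deadlocks studied in [5]. With several clocks, they let Min prove that two clocks differ, however slightly, and they can force her to leave a delay entirely to Max. We use them to make Max simulate a counter machine with his perturbations. Having one player simulate while the other checks through weights is classical [7, 11], and using perturbations as the moves of an opponent goes back to [10]. Such checks yield a gain as small as the error they detect. We turn these small gains into a constant gap, with non-negative weights, by giving Min a debt that she repays at a discount each time she catches an error.

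## 2 Robust Weighted Timed Games

Let $X$ be a finite non-empty set of clocks. A *valuation* is a map $\nu\colon X\to\mathbb R_{\ge0}$. We write $\nu+t$ for the valuation after a delay $t$, and $\nu[Y:=0]$ for the valuation after a reset of $Y\subseteq X$. A *guard* is a conjunction of constraints $x\bowtie k$ with $x\in X$, $k\in\mathbb N$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. In particular, guards have no diagonal constraints.

**Definition 1.** A *WTG* consists of a finite set of locations $L=L_{\mathsf{Min}}\uplus L_{\mathsf{Max}}\uplus L_T$, an initial location $\ell_0$, a finite set $\Delta$ of transitions $(\ell,g,Y,\ell')$ with guard $g$ and reset set $Y$, and a weight function $\mathsf{wt}\colon L\uplus\Delta\to\mathbb N$. It is a *WTA* if $L_{\mathsf{Max}}=\emptyset$. It is *unit-weighted* if locations have weight $0$ or $1$ and transitions have weight $0$.

Weights are thus non-negative throughout. As in [5], clocks are *bounded*: for some $M\in\mathbb N$, every guard implies $x\le M$ for all clocks $x$.

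**Definition 2.** Let $p\ge0$. In the *$p$-robust conservative semantics*, a step from a configuration $(\ell,\nu)$ along a transition $\delta=(\ell,g,Y,\ell')$ is played as follows.

- If $\ell\in L_{\mathsf{Max}}$, Max selects $\delta$ and a duration $t'\geq 0$ with $\nu+t'\models g$.
- If $\ell\in L_{\mathsf{Min}}$, Min selects $\delta$ and proposes a delay $t\ge0$ such that $\nu+t'\models g$ for all $t'$ in the *window* $[t,t+p]$. Max then selects the duration $t'$ in this window.

The step leads to $(\ell',(\nu+t')[Y:=0])$ and has weight $t'\cdot\mathsf{wt}(\ell)+\mathsf{wt}(\delta)$.

Plays start in $\ell_0$ with all clocks at $0$. Both players observe the whole play, and Max must move whenever he can. A play that reaches $L_T$ ends, and its weight is the sum of the weights of its steps. Infinite plays and deadlocked plays have weight $+\infty$. The *$p$-robust value* $\mathsf{rVal}^p$ is the infimum, over strategies of Min, of the supremum of the weights of conforming plays.

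A strategy of Min for $q$ is also a strategy for any $p\le q$, so $\mathsf{rVal}^p$ is non-decreasing in $p$. The *exact value* is $\mathsf{rVal}^0$, and the *limit robust value* is $\mathsf{rVal}^{0^+}=\lim_{p\to0,\,p>0}\mathsf{rVal}^p$.

**Example 3.** Let $p=1$. From a valuation with $\nu(x)\le2$, Min can take a transition guarded by $x\ge2\wedge x'<3$ if and only if $\nu(x')<\nu(x)$. This guard detects an arbitrarily small difference between two clocks. From a valuation with $\nu(x)=0$, the guard $x\le1$ forces Min to propose the delay $0$. Max alone then decides how long she stays in the location.

We call a value *inapproximable* on a class of games if, for every constant $C\ge1$, no algorithm maps each game of the class with finite value $V$ to a rational $v$ such that $V/C-C\le v\le CV+C$. Our main result is the following.

**Theorem 4.** *Given a two-counter machine $\mathcal M$, a rational $p>0$ and an integer $K\ge2$, one can construct a unit-weighted WTA with eight clocks such that*

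$$\mathsf{rVal}^p\le(K+1)\,p\ \text{ if }\mathcal M\text{ halts},\qquad \mathsf{rVal}^p=K^2p\ \text{ otherwise.}$$

*Hence, for each rational $p>0$, $\mathsf{rVal}^p$ is inapproximable on these WTAs.*

**Theorem 5.** *Given $\mathcal M$ and $K\ge2$, one can construct a unit-weighted WTG with eight clocks such that, for all $p\in[0,1]$,*

$$\mathsf{rVal}^p\le K\ \text{ if }\mathcal M\text{ halts},\qquad \mathsf{rVal}^p=K^2\ \text{ otherwise.}$$

*Hence $\mathsf{rVal}^0$ and $\mathsf{rVal}^{0^+}$ are also inapproximable on these WTGs.*

In both theorems, inapproximability follows by taking $K$ large with respect to $C$, because halting is undecidable [18].

**Theorem 6.** *Given a WTG whose locations of Max have weight $0$, and rationals $0\le p<q$ and $\varepsilon>0$, one can compute in exponential time $v\in\mathbb Q\cup\{+\infty\}$ such that*

$$\mathsf{rVal}^p\le v\le(1+\varepsilon)\,\mathsf{rVal}^q,$$

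*together with a $p$-robust strategy of Min that ensures weight at most $v$.*

The proof of Theorems 4 and 5 has three steps.

1. We simulate $\mathcal M$ by a program that remains correct when each increment and decrement may be wrong by up to one half (Section 3).
2. We turn this program into an untimed game on eight points of a line. Max performs the updates, and any larger error earns Min a discount of a factor $K$ on a part of her debt (Section 4).
3. We implement this game with one clock per point (Section 5).

Section 6 is devoted to Theorem 6.

## 3 Counter Programs with Imprecise Updates

Min will only be able to punish errors above a fixed tolerance. Smaller errors accumulate, so the simulated computation must withstand them. We use real-valued counters with non-deterministic updates, in the spirit of dense counter machines [21].

**Definition 7.** A *counter program* has finitely many counters ranging over $\mathbb R_{\ge0}$, all initially $0$. Its instructions are $z:=0$, $z:=z'$, $\mathsf{inc}\ z$, $\mathsf{dec}\ z$, branching on $z<z'$ or on $z>0$, a free choice between two continuations, and $\mathsf{accept}$. Here $z$ and $z'$ are distinct counters.

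In an *imprecise run*, $\mathsf{inc}\ z$ replaces $z$ by $z+\eta$, and $\mathsf{dec}\ z$ replaces it by $\max(0,z-\eta)$. The amount $\eta\in[\frac12,\frac32]$ is arbitrary and may change at each step. The run is *exact* if $\eta$ is always $1$.

**Lemma 8.** *From a two-counter machine $\mathcal M$ one can construct a program $\Pi$ with five counters such that:*

1. *if $\mathcal M$ halts, there are $N\in\mathbb N$ and a sequence of free choices such that every imprecise run making these choices accepts within $N$ steps;*
2. *otherwise, no exact run accepts.*

The program first chooses a large number $u$, and then represents the integer $c$ by $u^{2c}$. Imprecise multiplication or division by $u$ is wrong only by a constant factor. Over a halting computation, these factors are negligible if $u$ is large enough. The proof is in Appendix A.

## 4 Transformation into the Point Game

**Definition 9.** A *point game* has a finite set of *points*, including two points $o$ and $e$, and a finite control graph with an initial vertex. Each point has a real position, denoted by the same letter. Initially $e=E$, for a parameter $E\ge0$, and all other points are at $0$. Each vertex carries one of the following instructions.

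- $\mathsf{choose}$: Min selects a successor vertex.
- $\mathsf{test}(c<c')$: the successor is determined by the comparison.
- $\mathsf{pick}(d;c,c')$, where $d$ is a point other than $c$ and $c'$: Max moves $d$ to a position in $[c,c']$.
- $\mathsf{pay}(c;s,d)$, where $s$ and $d$ are two points other than $o$ and $c$: Max moves $s$ and $d$ so that $o\le s\le d\le c$, and $d-s$ is added to the weight.
- $\mathsf{stop}$: the play ends.

The game is *well-formed* if:

- **(W1)** for every $E$, in every play, $c\le c'$ holds at each $\mathsf{pick}$ and $o\le c$ holds at each $\mathsf{pay}$;
- **(W2)** for every point $d$, every cycle of the control graph contains an instruction $\mathsf{pick}(d;\cdot,\cdot)$.

All positions stay in $[0,E]$. A payment has weight at most $c-o$, and Max can make it exactly $c-o$. We write $d\leftarrow c$ for the copy instruction $\mathsf{pick}(d;c,c)$.

**The game $\mathcal P$.** Fix $K\ge2$, let $B=K^2$, and let $\Pi$ be given by Lemma 8. The eight points of $\mathcal P$ are $o$, $e$, an auxiliary point $y$, and one point $\hat z$ for each counter $z$ of $\Pi$. We call $R=e-o$ the *debt*. Counters are encoded relative to the debt:

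$$\hat z-o=R\cdot B^{-z}.\tag{1}$$

A play is a sequence of *rounds*. At the start of a round, Min chooses between two options.

- **Settle:** pay $e$, $B$ times, and stop.
- **Simulate:** execute $\hat z\leftarrow e$ for all counters $z$, and run $\Pi$ from its first instruction.

During the simulation, $z:=0$ becomes $\hat z\leftarrow e$, and $z:=z'$ becomes $\hat z\leftarrow\hat z'$. The conditions $z<z'$ and $z>0$ become $\mathsf{test}(\hat z'<\hat z)$ and $\mathsf{test}(\hat z<e)$. Free choices are made by Min, and $\mathsf{accept}$ becomes $\mathsf{stop}$.

For $\mathsf{inc}\ z$ let $k=1$, and for $\mathsf{dec}\ z$ let $k=-1$. Max proposes the new position of $\hat z$ with $\mathsf{pick}(y;o,e)$. Min then chooses among three answers.

- **Agree:** execute $\hat z\leftarrow y$ and continue the simulation.
- **Too long:** pay $\hat z$, $B^{1-k}$ times, execute $o\leftarrow y$, and start a new round.
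- **Too short**, offered only if $\mathsf{test}(y<e)$ succeeds: pay $y$, $B^{1+k}$ times, execute $o\leftarrow\hat z$, and start a new round.

The last two answers are *objections*. The phrase "pay $c$, $j$ times" denotes $j$ consecutive vertices $\mathsf{pay}(c;s,d)$. The points $s$ and $d$ are two counter points, different from $\hat z$ in an objection. Their new positions never influence the play, because each simulation reinitialises the counter points.

Finally, we insert a *refresh* at the start of each round and before each instruction of $\Pi$. It executes $y\leftarrow c$ and then $c\leftarrow y$ for every point $c\ne y$. A refresh changes only the position of $y$, which is not in use at that moment. Every cycle contains a refresh, so (W2) holds. Condition (W1) holds because $o\le e$ always, and because the counter points and the proposal $y$ lie in $[o,e]$ during a simulation.

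**Proposition 10.** *Let $E\ge0$.*

1. *If $\mathcal M$ halts, then for every $\varepsilon>0$, Min has a strategy in $\mathcal P$ whose plays all stop, within a bounded number of steps, with weight at most $KE+\varepsilon$.*
2. *Otherwise, Max has a strategy in $\mathcal P$ under which every play that stops has weight at least $K^2E$.*

An objection moves $o$ towards $e$, and so repays a part of the debt. If Max updates exactly, Min pays at least $B$ per unit repaid, which is the price of settling. If he is wrong by a factor larger than $K$, she pays at most $B/K=K$ per unit. The amount repaid may be tiny, but the next round restarts the same computation. When $\mathcal M$ halts, Max must cheat in every round to avoid acceptance, so almost all of the debt is repaid at the lower price. The proof is in Appendix B.

## 5 Recovering the Point Game in the Robust Semantics

**Points as clocks.** We use one clock $x_c$ for each point $c$. Transitions are grouped into *blocks*, and each instruction uses at most two blocks. For an integer $S$ fixed below, the *local time* $\theta$ during the $j$-th block of a play ($j\ge0$) is the total elapsed time minus $jS$.

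The position of $c$ is the local time at which $x_c$ was last reset. The *age* $\alpha_c$ is the number of block changes since that reset. Initially all positions and ages are $0$. At every moment,

$$x_c=\alpha_cS+\theta-c .$$

We store the ages in the locations. For $h\in\mathbb N$, the condition $\theta\bowtie c+h$ is then the ordinary constraint $x_c\bowtie\alpha_cS+h$, and we write all guards in the former way.

By (W2), every sufficiently long path of the control graph resets every clock. Ages are therefore bounded by a computable $\alpha$, and there are finitely many locations. In the plays considered below, every guard implies $\theta\le S$. This has two consequences. First, each block is entered with $\theta\le0$. Second, we may add the bounds $x_c\le(\alpha+1)S$ to all guards without affecting these plays.

**Proof of Theorem 5.** Let $S=2$ and use the following blocks. The instruction $\mathsf{stop}$ becomes a target location.

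| Instruction | Owner | Transitions |
|---|---|---|
| initialisation | Max | one, with guard $\theta=o+1$, resetting $x_e$ |
| $\mathsf{choose}$ | Min | one per successor, with guard $o\le\theta\le o+1$ |
| $\mathsf{test}(c<c')$ | Max | to "yes" if $\theta=c\wedge\theta<c'$, to "no" if $\theta=c\wedge\theta\ge c'$ |
| $\mathsf{pick}(d;c,c')$ | Max | one, with guard $c\le\theta\le c'$, resetting $x_d$ |
| $\mathsf{pay}(c;s,d)$ | Max | two in sequence, with guard $o\le\theta\le c$, resetting $x_s$ and then $x_d$ |

The middle location of a $\mathsf{pay}$ block has weight $1$. All other weights are $0$.

Positions lie in $[0,1]$, so all guards imply $\theta\le2$. By (W1), Max is never deadlocked. His moves and their weights are exactly those of $\mathcal P$ with $E=1$. For $p\le1$, Min can take any transition of a $\mathsf{choose}$ block, and the duration of that step affects neither the positions nor the weight. Proposition 10 therefore gives $\mathsf{rVal}^p\le K$ if $\mathcal M$ halts, and $\mathsf{rVal}^p\ge K^2$ otherwise. Settling at once shows that $\mathsf{rVal}^p\le K^2$. ∎

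**Corridors.** We now remove the locations of Max. Write $p=m/n$ with $m,n$ positive integers, and let $S=4m$. The guards of Example 3 have width $p$, which need not be an integer. We obtain the same effect from a robust deadlock.

For ${\lhd}\in\{<,\le\}$, the *corridor* $\mathsf{cor}(c\lhd c')$ is a chain of $n$ transitions of Min. Each has the guard $c\le\theta\wedge\theta\lhd c'+m$, and none resets $x_c$ or $x_{c'}$. Min is *prompt* in the corridor if her first window starts at local time $c$ and she proposes the delay $0$ afterwards.

**Lemma 11.** *Suppose that Min enters $\mathsf{cor}(c\lhd c')$ with $\theta\le c$.*

1. *If $c\lhd c'$ and Min is prompt, she crosses the corridor whatever the perturbations.*
2. *Suppose that her first window starts at a local time $t$ for which $t\lhd c'$ fails. If Max perturbs every step by $p$, she cannot cross the corridor. In particular, this applies whenever $c\lhd c'$ fails.*

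*Proof.* For item 1, the $j$-th window is contained in $[c,c+jp]\subseteq[c,c+m]$, where the guard holds. For item 2, the $n$-th window would end no earlier than $t+np=t+m$, which violates the guard. The last sentence follows from $t\ge c$. ∎

In $\mathsf{cor}(c\le c)$, the first window is thus forced to be $[c,c+p]$, and Max decides when the first transition fires.

**The automaton.** All non-target locations belong to Min, and $\mathsf{stop}$ becomes a target location.

- *Initialisation* is one block $\mathsf{cor}(o\le o)$, whose first transition resets $x_e$.
- $\mathsf{choose}$ is one block with one transition per successor, guarded by $o\le\theta\le o+m$.
- $\mathsf{test}(c<c')$ is one block in which Min chooses between $\mathsf{cor}(c<c')$, leading to "yes", and $\mathsf{cor}(c'\le c)$, leading to "no".
- $\mathsf{pick}(d;c,c')$ has two blocks. The first is $\mathsf{cor}(c\le c)$, whose first transition resets $x_d$. The second is $\mathsf{test}(c'<d)$.
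- $\mathsf{pay}(c;s,d)$ has two blocks. The first is a chain of $n+1$ transitions. Transition $1$ resets $x_s$, transition $2$ resets $x_d$, and the location between them has weight $1$. Transitions $1,\dots,n$ carry the guard of $\mathsf{cor}(o\le o)$. Transitions $2,\dots,n+1$ carry the guard of $\mathsf{cor}(s\le s)$, for the new position of $s$. Shared transitions carry both guards. The second block is $\mathsf{test}(c<d)$.

In the last two items, "no" leads to the next instruction and "yes" leads to the target. Min may thus end the play as soon as Max has placed $d$ illegally. All weights not mentioned are $0$.

**Proof of Theorem 4.** Consider a play in which Min only enters corridors $\mathsf{cor}(c\lhd c')$ with $c\lhd c'$, and starts her first window at $c$ in each corridor $\mathsf{cor}(c\le c)$. The perturbations then give Max exactly the following choices.

- In the initialisation, he chooses $E=e$ in $[0,p]$.
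- In $\mathsf{pick}(d;c,c')$, he chooses $d\in[c,c+p]$.
- In $\mathsf{pay}(c;s,d)$, he chooses $s\in[o,o+p]$ and $d\in[s,s+p]$. The weight is $d-s\le p$.

Positions in $\mathcal P$ lie in $[0,E]\subseteq[0,p]$, so these choices include all his moves in $\mathcal P$. The test that follows a $\mathsf{pick}$ or a $\mathsf{pay}$ answers "no" exactly when his choice is a move of $\mathcal P$. No position exceeds $3p$, even after an illegal choice. Hence every guard implies $\theta\le3p+m\le S$, as required.

*Suppose that $\mathcal M$ halts.* Min is always prompt and takes the true branch of every test. At $\mathsf{choose}$ vertices she follows the strategy of Proposition 10(1) for the $E$ chosen by Max. In a $\mathsf{pay}$ block, starting at $o$ and then proposing only the delay $0$ is prompt for both corridors. By Lemma 11(1), she is never deadlocked.

If all choices of Max are legal, she reaches the target with weight at most $KE+\varepsilon$. Otherwise, she reaches it right after his first illegal choice. The earlier instructions form a prefix of a play of $\mathcal P$ conforming to her strategy, so their weight is at most $KE+\varepsilon$. The last instruction adds at most $p$. Since $E\le p$ and $\varepsilon$ is arbitrary, $\mathsf{rVal}^p\le(K+1)p$.

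*Suppose that $\mathcal M$ does not halt.* Max chooses $E=p$ and follows the strategy of Proposition 10(2), with perturbation $0$ on the transitions that reset no clock. If Min takes a false branch, or starts late in a corridor $\mathsf{cor}(c\le c)$, he switches to the perturbation $p$ and deadlocks her by Lemma 11(2). Any other waiting by Min changes neither the positions nor the weight. Every play that reaches the target therefore corresponds to a stopping play of $\mathcal P$ with the same weight. Thus $\mathsf{rVal}^p\ge K^2p$.

Finally, if Min is prompt and settles at once, she makes at most $K^2$ payments, each of weight at most $p$. Hence $\mathsf{rVal}^p=K^2p$ in the non-halting case. ∎

## 6 Approximation with Slack in the Perturbation

The automaton above relies on arbitrarily short stays in weighted locations. With some slack, Min can rule these out at no cost.

Fix an instance of Theorem 6 and let $\gamma=q-p$. Let $V$ be the value of the $p$-robust game in which Min may only propose delays of at least $\gamma$. In this game, every stay in a weighted location lasts at least $\gamma$, so rounding durations up to a fine grid causes only a small relative error. This gives the next lemma, proved in Appendix C.

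**Lemma 12.** *One can compute in exponential time $v\in\mathbb Q\cup\{+\infty\}$ with $V\le v\le(1+\varepsilon)V$, and a $p$-robust strategy of Min that ensures weight at most $v$.*

**Proof of Theorem 6.** By Lemma 12, it suffices to show $\mathsf{rVal}^p\le V\le\mathsf{rVal}^q$. The first inequality holds because only Min is restricted.

For the second, take a $q$-robust strategy of Min. Whenever it proposes $t$, let her propose $t+\gamma$ instead. Her window is then $[t+\gamma,t+q]\subseteq[t,t+q]$. The move is therefore legal, and every duration that Max can select was available to him against the original strategy. Every resulting play thus has the weight of a play conforming to the original strategy. ∎

The hardness in Theorem 4 is therefore confined to discontinuities of the value as a function of the perturbation.

**Corollary 13.** *There is an algorithm that computes $\mathsf{rVal}^p$ to any given precision, for every WTG whose locations of Max have weight $0$ and every rational $p>0$ at which $p\mapsto\mathsf{rVal}^p$ is finite and continuous.*

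*Proof.* For integers $k>1/p$, apply Theorem 6 with $\varepsilon=1/k$ to the pairs $(p-1/k,\,p)$ and $(p,\,p+1/k)$. The results $v_k^-$ and $v_k^+$ satisfy

$$\frac{\mathsf{rVal}^{p-1/k}}{1+1/k}\le\frac{v_k^-}{1+1/k}\le\mathsf{rVal}^p\le v_k^+\le(1+1/k)\,\mathsf{rVal}^{p+1/k}.$$

The outer terms converge to $\mathsf{rVal}^p$. Increase $k$ until the two computed bounds are close enough. ∎

Theorem 6 does not extend to the limit $p\to0$. The precision that a near-optimal controller needs cannot be computed.

**Corollary 14.** *On WTGs whose locations of Max have weight $0$, $\mathsf{rVal}^{0^+}$ is inapproximable. Moreover, no algorithm maps each such game with finite $\mathsf{rVal}^{0^+}$ to a rational $p>0$ with $\mathsf{rVal}^p\le\mathsf{rVal}^{0^+}+1$.*

*Proof.* Modify the $\mathsf{pay}$ block in the proof of Theorem 5. Its first transition now has guard $\theta=o$ and resets both $x_s$ and $x_d$. Its weighted location belongs to Min. Its second transition has guard $c\le\theta\le c+1$ and resets nothing.

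For $p\le1$, this block has weight at least $c-o$, and Min can keep its weight at most $c-o+p$. The positions of $s$ and $d$ are irrelevant in $\mathcal P$. Min's strategy in Proposition 10(1) makes boundedly many payments, so the total excess vanishes with $p$. Hence $\mathsf{rVal}^{0^+}\le K$ if $\mathcal M$ halts, and $\mathsf{rVal}^{0^+}\ge K^2$ otherwise.

For the second claim, take $K=3$. Given such a $p$, Theorem 6 applied to $(p/2,\,p)$ with $\varepsilon=1$ would yield $v$ with $\mathsf{rVal}^{0^+}\le v\le2\,\mathsf{rVal}^{0^+}+2$. Then $v\le8$ if $\mathcal M$ halts and $v\ge9$ otherwise, which would decide halting. ∎

## 7 Conclusion

Any fixed positive rational perturbation makes optimal reachability inapproximable under the conservative semantics, already for WTAs with eight clocks and weights in $\{0,1\}$. For WTAs with bounded clocks and non-negative weights, a small margin on the perturbation is enough to synthesise near-optimal controllers in exponential time. Such a margin does not help in general once the opponent controls delays in weighted locations.

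We do not claim that eight clocks are necessary, and finding the least number is a natural next question. We also leave open whether Theorem 6 extends to WTAs with weights of both signs.

## References

1. R. Alur, M. Bernadsky, P. Madhusudan. Optimal reachability for weighted timed games. ICALP 2004.
2. R. Alur, D. L. Dill. A theory of timed automata. *Theoretical Computer Science* 126, 1994.
3. R. Alur, S. La Torre, G. J. Pappas. Optimal paths in weighted timed automata. HSCC 2001.
4. G. Behrmann et al. Minimum-cost reachability for priced timed automata. HSCC 2001.
5. N. Bertrand, M. Gautrin, J. Parreaux. Reaching as cheap as possible in 1-clock robust weighted timed games. CONCUR 2026.
6. P. Bouyer, T. Brihaye, V. Bruyère, J.-F. Raskin. On the optimal reachability problem of weighted timed automata. *Formal Methods in System Design* 31, 2007.
7. P. Bouyer, T. Brihaye, N. Markey. Improved undecidability results on weighted timed automata. *Information Processing Letters* 98, 2006.
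8. P. Bouyer, F. Cassez, E. Fleury, K. G. Larsen. Optimal strategies in priced timed game automata. FSTTCS 2004.
9. P. Bouyer, S. Jaziri, N. Markey. On the value problem in weighted timed games. CONCUR 2015.
10. P. Bouyer, N. Markey, O. Sankur. Robust weighted timed automata and games. FORMATS 2013.
11. T. Brihaye, V. Bruyère, J.-F. Raskin. On optimal timed strategies. FORMATS 2005.
12. D. Busatto-Gaston, B. Monmege, P.-A. Reynier. Symbolic approximation of weighted timed games. FSTTCS 2018.
13. K. Chatterjee, T. A. Henzinger, V. S. Prabhu. Timed parity games: complexity and robustness. *Logical Methods in Computer Science* 7(4), 2011.
14. S. Guha, S. N. Krishna, L. Manasa, A. Trivedi. Revisiting robustness in priced timed games. FSTTCS 2015; arXiv:1507.05787.
15. Q. Guilmant, J. Ouaknine. Inapproximability in weighted timed games. CONCUR 2024.
16. Q. Guilmant, J. Ouaknine, I. Vialard, A. Wuttke. (Un)Decidability of two-clock weighted timed games. arXiv:2507.10550.
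17. L. Khachiyan et al. On short paths interdiction problems: total and node-wise limited interdiction. *Theory of Computing Systems* 43, 2008.
18. M. L. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
19. B. Monmege, J. Parreaux, P.-A. Reynier. Synthesis of robust optimal real-time systems. MFCS 2024.
20. I. Vialard, J. Ouaknine. Approximating the value of time-bounded weighted timed games. arXiv:2610.21487, 2026.
21. G. Xie, Z. Dang, O. H. Ibarra, P. San Pietro. Dense counter machines and verification problems. CAV 2003.

## A Proof of Lemma 8

The machine $\mathcal M$ is deterministic and starts with both counters at $0$. Each instruction either increments a counter, or tests a counter for zero and decrements it if it is positive, or halts.

The program $\Pi$ has counters $u,a,b,i,r$. For $z\in\{a,b\}$ it uses two macros:

```
mul(z):  r := 0
         while z > 0:
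             dec z;  i := u
             while i > 0:  dec i;  inc r
         z := r

div(z):  r := 0
         while z > 0:
             inc r;  i := u
             while i > 0:  dec i;  dec z
         z := r
```

First, $\Pi$ increments $u$ some number $h\ge2$ of times, where $h$ is determined by free choices. There are no other free choices. It then increments $a$ and $b$ once, and simulates $\mathcal M$, with $a$ and $b$ standing for its two counters.

- An increment becomes two calls to `mul(z)`.
- A zero test becomes the test $z<u$.
- A decrement becomes two calls to `div(z)`.
- Halting becomes $\mathsf{accept}$.

**Proof of item 2.** In an exact run, $u=h\ge2$. The macro `mul` multiplies an integer by $u$, and `div` divides a multiple of $u$ by $u$. By induction, a counter of $\mathcal M$ with value $c$ is represented by $z=u^{2c}$, and $z<u$ holds exactly when $c=0$. So an exact run accepts only if $\mathcal M$ halts.

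**Proof of item 1.** Consider an imprecise run. After the initial phase, $1\le h/2\le u\le3h/2$. For $C\ge1$ and $k\in\mathbb N$, say that $z$ is *$C$-close to $u^k$* if $u^k/C\le z\le Cu^k$.

A loop that decrements a counter from $v>0$ to $0$ makes between $2v/3$ and $2v+1$ iterations. Each inner loop thus makes between $2u/3$ and $3u$ iterations. The amounts $\eta$ that it applies to $r$, or to $z$, sum to a number in $[u/3,\,9u/2]$. Now let $z$ be $C$-close to $u^k$.

- In `mul(z)`, the number of outer iterations is between $2z/3$ and $2z+1\le3Cu^k$. The result is between $\frac{2}{9C}u^{k+1}$ and $\frac{27C}{2}u^{k+1}$, so it is $14C$-close to $u^{k+1}$.
- In `div(z)` with $k\ge1$, the number of outer iterations is between $2z/(9u)$ and $3z/u+1\le4Cu^{k-1}$. The result is between $\frac1{9C}u^{k-1}$ and $6Cu^{k-1}$, so it is $14C$-close to $u^{k-1}$.

Suppose that $\mathcal M$ halts after $t$ steps. Let $C^*=2\cdot14^{2t}$ and choose $h=2C^*+1$, so that $u>C^*$.

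We show by induction on $j\le t$ that the first $j$ steps are simulated correctly, and that each counter value $c$ is then represented by a number $z$ that is $2\cdot14^{2j}$-close to $u^{2c}$. This holds for $j=0$, since $a,b\in[\frac12,\frac32]$. For the induction step, a zero test is answered correctly, because $c=0$ gives $z\le C^*<u$, and $c\ge1$ gives $z\ge u^2/C^*>u$. The step makes at most two macro calls, which multiply the closeness constant by at most $14^2$.

The run therefore accepts. The bounds above, together with $u\le3h/2$, bound the length of every loop independently of the amounts $\eta$. This gives $N$. ∎

## B Proof of Proposition 10

At an update of a counter $z$, after the proposal of Max, write

$$T=\hat z-o,\qquad T'=y-o,\qquad T^*=B^{-k}T .$$

The two objections have the following effects.

| Objection | Largest possible weight | Advance of $o$ |
|---|---|---|
| too long | $B^{1-k}T=BT^*$ | $T'$ |
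| too short | $B^{1+k}T'$ | $T$ |

**Proof of item 1.** Let $N$ and the free choices be given by Lemma 8(1). At the start of a round, Min settles if $BR\le\varepsilon$. Otherwise $R>0$, and she simulates with these free choices. At an update:

- she answers "too long" if $T'>KT^*$;
- she answers "too short" if $y<e$ and $T'<T^*/K$;
- she agrees in all other cases.

*While she agrees, the values defined by (1) follow an imprecise run of $\Pi$.* They are all $0$ at the start of the simulation, and copies and tests are translated faithfully. Consider an update to which she agrees.

- If $y<e$, then $T^*/K\le T'\le KT^*$. As $K=B^{1/2}$, the new value of $z$ lies within $\frac12$ of $z+k$. It is positive because $T'<R$. This is a legal imprecise update.
- If $y=e$, the new value is $0$. From $R=T'\le KT^*=RB^{1/2-z-k}$ we get $z+k\le\frac12$. Hence $k=-1$ and $z\le\frac32$. This is a decrement with $\eta=\frac32$.

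By Lemma 8(1), each simulation thus ends within $N$ instructions of $\Pi$, by stopping or by an objection.

*The weight is at most $KE+\varepsilon$.* A "too long" objection has weight at most $BT^*<KT'$. A "too short" objection has weight at most $B^{1+k}T'<B^{1+k}T^*/K=KT$. In both cases the weight is at most $K$ times the advance of $o$. The advances sum to at most $E$, and settling has weight at most $BR\le\varepsilon$.

*The number of rounds is bounded.* Within $N$ instructions no counter exceeds $3N/2$, so $T\ge RB^{-3N/2}$. An objection advances $o$ either by $T$ or by $T'>KT^*\ge T/K$. It therefore multiplies the debt by at most $1-B^{-3N/2}/K$. After a bounded number of rounds, $BR\le\varepsilon$ and Min settles.

**Proof of item 2.** Max gives every payment its largest weight, and always proposes $T'=\min(R,T^*)$.

A "too long" objection then has weight $BT^*\ge BT'$. A "too short" objection requires $T'<R$, so $T'=T^*$ and its weight is $BT$. In both cases the weight is at least $B$ times the advance of $o$. Hence the weight accumulated at the start of any round is at least $B\cdot o$.

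Consider the last round of a play that stops. If $R=0$ at its start, then $o=E$ and the weight is already at least $BE$. Suppose that $R>0$. By (1), the proposals of Max satisfy

$$T'=R\cdot B^{-\max(0,\,z+k)},$$

so a simulation follows an exact run of $\Pi$. By Lemma 8(2), such a run never accepts. Min must therefore settle in this round, and the total weight is at least $B\cdot o+BR=K^2E$. ∎

## C Proof of Lemma 12

Choose an integer $D\ge1/(\gamma\varepsilon)$, of polynomial bit size, such that $Dp$ and $Dq$ are integers. We encode perturbations as moves of Max, as in [13], and move the weights onto transitions.

The resulting game $\mathcal H$ is played under the exact semantics. Its constants and weights are multiples of $1/D$, and all its locations have weight $0$. It has two additional clocks $x'$ and $x''$. The clock $x'$ is reset whenever an original location is entered. Transitions of Max are otherwise unchanged. Each transition $\delta=(\ell,g,Y,\ell')$ of Min is replaced by the following.

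- A transition of Min leads from $\ell$ to a new location $\ell_\delta$ of Max, and resets $x''$. Its guard requires that $x'\ge\gamma$, and that $g$ holds both now and after a further delay $p$. Since $g$ is convex, it then holds on the whole window.
- For each $j\in\{1,\dots,DM\}$, a transition leads from $\ell_\delta$ to $\ell'$. It has guard $x''\le p\wedge\frac{j-1}D<x'\le\frac jD$, resets $Y\cup\{x'\}$, and has weight $\mathsf{wt}(\delta)+\frac jD\mathsf{wt}(\ell)$.

In the game defining $V$, a step of Min has a duration $t'\in[\gamma,M]$, because clocks are bounded. This duration determines a unique $j$. The plays and strategies of that game thus correspond to those of $\mathcal H$. Moreover,

$$t'\le j/D\le t'+1/D\le(1+\varepsilon)\,t' .$$

Weights are non-negative, and the locations of Max have weight $0$. So a play of weight $w$ corresponds to a play of $\mathcal H$ with weight in $[w,(1+\varepsilon)w]$. The value $v$ of $\mathcal H$ therefore satisfies $V\le v\le(1+\varepsilon)V$.

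The weight of a play of $\mathcal H$ depends only on its sequence of transitions. Region equivalence at granularity $1/D$ is a time-abstract bisimulation that preserves transitions [2]. Hence $v$ is the value of the finite region game of $\mathcal H$, whose size is exponential in the size of the input, with numbers written in binary.

This finite game is a shortest-path game with non-negative weights. Its value and an optimal positional strategy of Min can be computed in time polynomial in its size, by a variant of Dijkstra's algorithm [17]. The strategy prescribes a transition and a region in which to start the window. It gives a $p$-robust strategy that ensures weight at most $v$ in the original game. ∎
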